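# Greedy acceleration parameters can destroy linear convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study the growth of the acceleration parameter $A_k$ in the adaptive accelerated method of Monteiro, Ortiz and Svaiter, which maximizes $A_k$ at every iteration. We consider unconstrained $L$-smooth strongly convex problems and stepsizes below $1/L$, for which the nonadaptive method converges linearly. Suppose that the iterates are randomized by an arbitrarily small fixed relative amount, in a way that the method permits. Then, for every such problem in dimension $n\ge4$ and every nonoptimal starting point, almost surely $A_k=\Theta(k^2)$ and the functional gap averaged over iterations $k$ to $2k$ is $\Theta(k^{-3})$. The same holds when $m$ linearizations are stored and $n\ge 9m$. Without randomization, there is a stepsize for which the gap on $x^2/2$ is asymptotic to an explicit multiple of $k^{-3}$. In contrast, maximizing $A_k$ only when $k$ is a power of two makes it grow exponentially.

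## 1 Introduction

Nesterov's method [13] and its variants, such as FISTA [2], satisfy a bound $f(y_k)-f_*\le d_0^2/(2A_k)$, where $d_0$ is the initial distance to the solution set and $A_k$ is a prescribed sequence of order $k^2$. The adaptive accelerated (AA) method of Monteiro, Ortiz and Svaiter [11] instead takes, at every iteration, the largest $A_k$ that its lower model of $f$ can certify. Runtime improvement of the guarantee also underlies the gradient methods with memory of [3, 4] and the subgame perfect methods of [5, 6, 10]. With full memory and in high dimension, it gives the best worst-case guarantee compatible with the observed history [5, 6, 7].

These analyses bound $A_k$ from below. We ask how large the greedy $A_k$ actually becomes on an easy problem. On smooth strongly convex functions, Nesterov's method converges linearly without knowing the modulus [1, 9], so one might expect the greedy choice to certify a linear rate. *We show that, for unconstrained problems of this kind and stepsizes below $1/L$: 1) with slightly randomized iterates in dimension at least four, the AA method almost surely has $A_k=\Theta(k^2)$ and an averaged gap of exact order $k^{-3}$ on every instance, and; 2) making the greedy choice only at powers of two gives exponential growth of $A_k$.* In this setting the greedy rule is therefore exponentially suboptimal for the quantity it maximizes.

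To our knowledge, this effect has not been observed before. The optimized gradient method with stepsize $1/L$ is known to be sublinear on $Lx^2/2$ [8], but that is an extremal instance for a method with fixed coefficients. Here the cause is adaptivity itself. Our use of randomization follows the idea of smoothed analysis [15].

Section 2 states the method, allowing $m$ stored linearizations, and bounds the gap on both sides in terms of $A_k$. Section 3 gives a deterministic upper bound on $A_k$. Section 4 applies it to randomized runs, including restarted ones. Section 5 finds the exact asymptotics of an unperturbed run on a quadratic. Section 6 analyzes the variant that is rarely greedy.

### 1.1 Notation

The space $\mathbb R^n$ carries the Euclidean inner product and norm. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Unless stated otherwise, $C$ depends only on the numbers $\tau$ and $L/\mu$ introduced below.

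## 2 The greedy choice of the acceleration parameters

We consider the problem $f_*:=\min\{f(x):x\in\mathbb R^n\}$, with solution $x_*$, under the following conditions:

C.1) $f$ is $\mu$-strongly convex for some $\mu>0$, and $\nabla f$ is $L$-Lipschitz continuous;

C.2) the stepsize is $\lambda=\tau/L$ with $0<\tau<1$, and the starting point $u_0$ has $d_0:=\|u_0-x_*\|>0$.

**AA($m$) method**

0) Let an integer $m\ge1$ and $\eta\in[0,1/2]$ be given. Set $A_0=0$, $x_0=y_0=u_0$ and $k=0$;

1) compute
$$a_{k+1}=\frac{\lambda+\sqrt{\lambda^2+4\lambda A_k}}2,\qquad \theta_k=\frac{a_{k+1}}{A_k+a_{k+1}},\qquad \tilde x_k=(1-\theta_k)y_k+\theta_kx_k, \tag{1}$$
and set $v_{k+1}=\nabla f(\tilde x_k)$, $\gamma_{k+1}=f(\tilde x_k)+\langle v_{k+1},\cdot-\tilde x_k\rangle$ and $\tilde y_{k+1}=\tilde x_k-\lambda v_{k+1}$;

2) choose $y_{k+1}$ in
$$Y_{k+1}:=\{y:\ f(y)\le f(\tilde y_{k+1}),\ \|y-\tilde y_{k+1}\|\le\eta\|\nabla f(\tilde y_{k+1})\|/L\},$$
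and **stop** if $y_{k+1}=x_*$;

3) let $\mathcal B_k$ be the convex hull of $\Gamma_k$ (omitted if $k=0$) and the *stored* linearizations $\gamma_j$, $\max\{1,k+2-m\}\le j\le k+1$. Let $(A_{k+1},\Gamma_{k+1})$ maximize $A$ over the pairs $(A,\Gamma)\in\mathbb R_+\times\mathcal B_k$ such that
$$Af(y_{k+1})\le\min_x\left\{A\Gamma(x)+\tfrac12\|x-u_0\|^2\right\}; \tag{2}$$

4) set $x_{k+1}=u_0-A_{k+1}\nabla\Gamma_{k+1}$, increase $k$ by one, and return to step 1.

**end**

Three remarks are in order. First, AA(1) is the AA method of [11] started with $A_0=0$. Step 3 is problem (20) of that paper when $m=1$, and problem (21) in general. Any $y_{k+1}$ with $f(y_{k+1})\le f(\tilde y_{k+1})$ is allowed in [11], and the usual choice corresponds to $\eta=0$.

Second, Lemma 2.4(b) and Proposition 3.3 of [11] show that the *nonadaptive pair*
$$A=A_k+a_{k+1},\qquad \Gamma=(1-\theta_k)\Gamma_k+\theta_k\gamma_{k+1} \tag{3}$$
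satisfies (2). Taking $x=x_*$ in (2) bounds $A$, so the maximum in step 3 is attained. As in [11, Theorem 2.5],
$$A_k\ge\lambda k^2/4,\qquad f(y_k)-f_*\le d_0^2/(2A_k). \tag{4}$$

Third, replacing $f$ by $\lambda d_0^{-2}[f(x_*+d_0\,\cdot)-f_*]$ only rescales the run and divides $A_k$ by $\lambda$. We may therefore assume that
$$x_*=0,\qquad f_*=0,\qquad \|u_0\|=1,\qquad\lambda=1,\qquad L=\tau.$$

In Sections 2 and 3 we consider a normalized run that never stops. For $k\ge1$, define
$$t_k=1/A_k,\quad F_k=f(y_k),\quad P_k=F_k+\tfrac{t_k}2\|x_k\|^2,\quad \varepsilon_k=-\Gamma_k(0),\quad r_k=\|x_k-u_0\|,$$
and $V_k=\nabla\Gamma_k=t_k(u_0-x_k)$. Note that $\varepsilon_k\ge0$ because $\Gamma_k\le f$. From (1) and (3),
$$t_{k+1}<t_k\le1,\qquad\theta_k^2=(1-\theta_k)t_k,\qquad\theta_k\le2/3 .$$
We also have $(1-\tau)\|\tilde x_k\|\le\|\tilde y_{k+1}\|\le2\|\tilde x_k\|$ and $\|y_{k+1}-\tilde y_{k+1}\|\le\|\tilde y_{k+1}\|/2$. Together with C.1 and (1), this gives
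$$F_{k+1}\asymp\|\tilde x_k\|^2\asymp\|v_{k+1}\|^2\asymp-\gamma_{k+1}(0),\qquad P_k\asymp\|y_k\|^2+\|\tilde x_k\|^2\asymp F_k+F_{k+1}. \tag{5}$$

We begin with the optimality conditions of step 3. Analogous conditions appear in [5, 7].

**Lemma 2.1.** *For every $k\ge0$, $x\in\mathbb R^n$ and $\Gamma\in\mathcal B_k$,*
$$\Gamma_{k+1}(x)+\tfrac{t_{k+1}}2\|x-u_0\|^2=F_{k+1}+\tfrac{t_{k+1}}2\|x-x_{k+1}\|^2, \tag{6}$$
$$\Gamma(x_{k+1})\le\Gamma_{k+1}(x_{k+1})=F_{k+1}-\tfrac{t_{k+1}}2\|x_{k+1}-u_0\|^2. \tag{7}$$
*Conversely, suppose that $\hat t>0$, $\hat\Gamma\in\mathcal B_k$ and $\hat x=u_0-\nabla\hat\Gamma/\hat t\neq u_0$ satisfy (7) in place of $(t_{k+1},\Gamma_{k+1},x_{k+1})$. Then the two triples coincide.*

*Proof.* Let
$$\psi(t,\Gamma):=\min_x\{\Gamma(x)+\tfrac t2\|x-u_0\|^2\}=\Gamma(u_0)-\|\nabla\Gamma\|^2/(2t).$$
Then $t_{k+1}$ is the least $t$ for which $\max_{\mathcal B_k}\psi(t,\cdot)\ge F_{k+1}$. By continuity, $\Gamma_{k+1}$ maximizes $\psi(t_{k+1},\cdot)$ and the maximum equals $F_{k+1}$. This gives (6). The derivative of $\psi(t_{k+1},\cdot)$ at $\Gamma_{k+1}$ in the direction $\Gamma-\Gamma_{k+1}$ is $(\Gamma-\Gamma_{k+1})(x_{k+1})$, which gives (7).

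For the converse, $\psi(\hat t,\hat\Gamma)=F_{k+1}$ implies $t_{k+1}\le\hat t$. Moreover,
$$F_{k+1}=\psi(t_{k+1},\Gamma_{k+1})\le\Gamma_{k+1}(\hat x)+\tfrac{t_{k+1}}2\|\hat x-u_0\|^2\le F_{k+1}-\tfrac{\hat t-t_{k+1}}2\|\hat x-u_0\|^2 .$$
Hence equality holds throughout, and the triples coincide. $\square$

Evaluating (6) at the origin yields
$$t_k/2=\varepsilon_k+P_k,\qquad\text{and so}\qquad\|x_k\|\le1,\quad r_k\le2,\quad\|V_k\|\le2t_k. \tag{8}$$
Now take $\Gamma=\Gamma_k$ in (7) and compute $\Gamma_k(x_{k+1})$ from (6). For $k\ge1$ we obtain
$$F_k-F_{k+1}+\tfrac{t_k}2\|x_{k+1}-x_k\|^2\le\tfrac12(t_k-t_{k+1})r_{k+1}^2. \tag{9}$$
Taking $\Gamma=\gamma_{k+1}$ instead gives, for $k\ge0$,
$$\delta_k+\tfrac{t_{k+1}}2r_{k+1}^2\le\langle v_{k+1},\tilde x_k-x_{k+1}\rangle,\qquad\delta_k:=f(\tilde x_k)-F_{k+1}\ge(1-\tfrac\tau2)\|v_{k+1}\|^2. \tag{10}$$

**Lemma 2.2.** *For every $k\ge1$, we have $r_k\gtrsim1$.*

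*Proof.* First, $r_1=A_1\|v_1\|\ge\mu$. Let $k\ge1$ and $r=r_{k+1}$. By (8),
$$F_{k+1}\le\tfrac{t_{k+1}}2(1-\|x_{k+1}\|^2)\le t_kr .$$
Thus (9) gives $F_k+\frac{t_k}2\|x_{k+1}-x_k\|^2\le2t_kr$, and (5) gives $t_k\|x_k\|^2\lesssim t_kr$. Therefore
$$1=\|u_0\|\le r+\|x_{k+1}-x_k\|+\|x_k\|\lesssim\sqrt r.\qquad\square$$

The two lemmas show in particular that step 3 has a unique solution. We can now bound the gap on both sides. The upper bound adapts a summation argument known for nonadaptive methods [12, 14]. The lower bound comes from the greedy choice.

**Theorem 2.3.** *Under C.1 and C.2, every normalized infinite run of AA($m$) satisfies, for $k\ge1$,*
$$F_k+F_{k+1}\asymp P_k\gtrsim A_k^{-3/2},\qquad\sum_{j\ge k}F_j\lesssim A_k^{-1}. \tag{11}$$

*Proof.* Lemma 2.2, (10) at index $k-1$, and (5) give
$$t_k\lesssim\|v_k\|(\|\tilde x_{k-1}\|+\|x_k\|)\lesssim F_k+\sqrt{F_k}\,\|x_k\|\lesssim P_k/\sqrt{t_k},$$
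which is the first claim.

For the second, write $v=v_{k+1}$ and $\theta=\theta_k$. By (1) and convexity,
$$\theta\langle v,\tilde x_k-x_k\rangle=(1-\theta)\langle v,y_k-\tilde x_k\rangle\le(1-\theta)(F_k-F_{k+1}-\delta_k).$$
Multiply (10) by $\theta$ and insert this bound. Using $\theta^2=(1-\theta)t_k$ and then (9), we get
$$\begin{aligned}\delta_k&\le\theta\langle v,x_k-x_{k+1}\rangle+(1-\theta)(F_k-F_{k+1})\\&\le\tfrac12\|v\|^2+(1-\theta)\left[F_k-F_{k+1}+\tfrac{t_k}2\|x_{k+1}-x_k\|^2\right]\le\tfrac12\|v\|^2+2(t_k-t_{k+1}).\end{aligned}$$
Hence $F_{k+1}\asymp\|v\|^2\le4(t_k-t_{k+1})/(1-\tau)$. Summing and using $F_k\le t_k/2$ completes the proof. $\square$

If $A_k=O(k^2)$, both bounds in (11) correspond to a gap of order $k^{-3}$. It remains to bound $A_k$ from above.

## 3 A bound on the growth of the acceleration parameters

By (8), $A_k$ can be large only if the model error $\varepsilon_k$ is small. We show that $\varepsilon_k$ decreases slowly unless the stored gradients have an unusually short convex combination.

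For $k\ge1$, let $G_k$ be the distance from the origin to the convex hull of the gradients of the stored linearizations. Assume in this section that $G_k>0$, and define
$$\rho_k:=\max\{1,P_k/G_k^2\}.$$
For $m=1$ the assumption always holds, and (5) gives $\rho_k\asymp1+F_k/F_{k+1}$.

Write $\Gamma_{k+1}=(1-\omega_k)\Gamma_k+\omega_k\bar\gamma$, where $\omega_k\in[0,1]$ and $\bar\gamma$ is a convex combination of stored linearizations. Let $\bar v=\nabla\bar\gamma$ and $e=-\bar\gamma(0)$. By (5) and the convexity of $\|\cdot\|^2$,
$$\varepsilon_{k+1}=(1-\omega_k)\varepsilon_k+\omega_ke,\qquad e\gtrsim\|\bar v\|^2\ge G_k^2\ge P_k/\rho_k. \tag{12}$$
In the next two proofs we drop the index $k$ and mark the index $k+1$ by a plus sign. From (8) and (12),
$$t-t^+\le2\omega\varepsilon+2P\le\omega t+2P. \tag{13}$$

**Lemma 3.1.** *For every $k\ge1$,*
$$\omega_k\|\bar v\|+t_{k+1}\|x_{k+1}\|\lesssim t_k\varepsilon_k/\|\bar v\|+\sqrt{t_kP_k}.$$

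*Proof.* If $\|\bar v\|<4t$, the left side is at most $5t$, while the right side is at least $\varepsilon/4+P\ge t/8$.

Assume that $\|\bar v\|\ge4t$, and let $w=\|\bar v-V\|$, so that $w\ge\|\bar v\|/2\ge2t$. The identity $V^+=V+\omega(\bar v-V)$ can be written as
$$t^+x^+=z-\omega(\bar v-V),\qquad z:=tx-(t-t^+)u_0. \tag{14}$$
Both $t\|x\|$ and $2P$ are at most $\sqrt{2tP}$. Hence (13) gives $\|z\|\le\omega w/2+3\sqrt{tP}$.

If $\omega>0$, then (7) implies $\bar\gamma(x^+)\ge\Gamma_k(x^+)$. Therefore
$$0\le t^+(\varepsilon-e)+\langle\bar v-V,t^+x^+\rangle\le t\varepsilon+w\|z\|-\omega w^2 .$$
It follows that $\omega w\le2t\varepsilon/w+6\sqrt{tP}$, which also holds when $\omega=0$. This inequality and (14) prove the lemma. $\square$

**Lemma 3.2.** *There is a constant $C\lesssim1$ such that, for every $k\ge1$:*

a) $\varepsilon_{k+1}\ge\varepsilon_k(1-C\rho_k\sqrt{\varepsilon_k})$;

b) $\varepsilon_{k+1}\gtrsim\varepsilon_k^{3/2}/\rho_k$;

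c) $P_{k+1}\lesssim P_k+t_k^3/G_k^2$.

*Proof.* a) By (12) we may assume that $e<\varepsilon$. Then $P\lesssim\rho\varepsilon$, and so $t\lesssim\rho\varepsilon$ by (8). Also $P\gtrsim t^{3/2}\ge t\sqrt\varepsilon$ by (11). Lemma 3.1 and (12) now give
$$\omega\lesssim\rho t\varepsilon/P+\sqrt{\rho t}\lesssim\rho\sqrt\varepsilon .$$
The claim follows from $\varepsilon^+\ge(1-\omega)\varepsilon$.

b) We have $\varepsilon^+\ge\min\{\varepsilon,e\}$, where $\varepsilon\le1$ and $e\gtrsim P/\rho\gtrsim\varepsilon^{3/2}/\rho$.

c) If $t^+\ge t/4$, Lemma 3.1 gives $t^+\|x^+\|^2\lesssim t^3/G^2+P$, and (5) gives $F^+\lesssim P$. Otherwise (13) shows that $P\ge t/8$ or $\omega\ge1/2$. In the latter case,
$$G\le2\omega\|\bar v\|\le2(\|V^+\|+\|V\|)\le8t.$$
In both cases $P^+\le t\lesssim P+t^3/G^2$. $\square$

**Theorem 3.3.** *Under C.1 and C.2, consider a normalized infinite run of AA($m$) with $G_k>0$ for all $k$. Then*
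$$\sqrt{A_{k+1}}\lesssim\sum_{j=1}^k\rho_j+\max_{j\le k}\rho_j^2\qquad(k\ge1). \tag{15}$$
*If $\sum_{j\le k}\rho_j=O(k)$ and $\rho_k=o(k)$, then*
$$A_k=\Theta(k^2),\qquad F_k+F_{k+1}=\Omega(k^{-3}),\qquad\frac1k\sum_{j=k}^{2k}F_j=\Theta(k^{-3}). \tag{16}$$
*In particular, (16) holds if $m=1$ and $F_k/F_{k+1}$ is bounded.*

*Proof.* Let $W_k=\varepsilon_k^{-1/2}$. Then $W_1\lesssim1$, and $W_k\ge\sqrt{A_k}\ge k/2$ by (8) and (4).

If $W_k\ge2C\rho_k$, then Lemma 3.2(a) and the inequality $(1-s)^{-1/2}\le1+s$ on $[0,1/2]$ give
$$W_{k+1}\le W_k+C\rho_k .$$
Otherwise Lemma 3.2(b) gives $W_{k+1}\lesssim\rho_k^{1/2}W_k^{3/2}\lesssim\rho_k^2$. Induction yields (15).

If $\rho_k=o(k)$, the first case holds for all large $k$. Hence $W_k=O(k)$, and (16) follows from (4) and (11). $\square$

## 4 The rate of convergence of randomized runs

We call a run *randomized* if $\eta>0$ and each $y_k$, given the past, is uniformly distributed on $Y_k$. The number $\eta$ may be arbitrarily small. In this section we assume that $n>m$, and constants may also depend on $m$, $n$ and $\eta$. They do not depend on the starting point.

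For $k\ge1$, let $\nu_k=\|v_k\|$ and
$$E_k:=\operatorname{span}\{v_j:\max\{1,k+2-m\}\le j\le k\},\qquad Z_k:=\max\left\{1,\frac{\nu_k}{\operatorname{dist}(v_{k+1},E_k)}\right\}.$$
Note that $\dim E_k\le m-1$ and $\nu_{k+1}\ge\nu_k/Z_k$.

**Lemma 4.1.** *A randomized run almost surely never stops, and*
$$\Pr(Z_k>s\mid y_1,\dots,y_{k-1})\lesssim s^{m-n}\qquad(k\ge1,\ s\ge1).$$

*Proof.* Condition on the past, which determines $v_k$, $\tilde y_k$ and $E_k$, and suppose that $v_k\ne0$. Let $g=\|\nabla f(\tilde y_k)\|$ and $R=\eta g/\tau\asymp\nu_k$, and let $D$ be the ball of radius $R$ about $\tilde y_k$. On $D$ we have $g/2\le\|\nabla f\|\le3g/2$. By the descent lemma, $Y_k$ contains the ball of radius $R/2$ about $\tilde y_k-R\nabla f(\tilde y_k)/(2g)$. Thus $\operatorname{vol}Y_k\gtrsim R^n$.

Step 3 uses $y_k$ only through $f(y_k)$. On a fixed level set $\{f=h\}$, the quantities $\theta_k$ and $x_k$ are therefore constant, and $v_{k+1}=T(y_k)$, where
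$$T(y):=\nabla f((1-\theta_k)y+\theta_kx_k),\qquad\tfrac\mu3\|y-y'\|\le\|T(y)-T(y')\|\le\|y-y'\|.$$
If $Z_k>s$, then $T(y_k)$ lies within $\nu_k/s$ of $E_k$ and within $R$ of $T(\tilde y_k)$. Such points are covered by $O(s^{m-1})$ balls of radius $R/s$. Hence the corresponding points $y_k$ are covered by $O(s^{m-1})$ balls of radius $O(R/s)$.

The part of a convex surface inside a ball has area at most that of the bounding sphere. So the event $\{Z_k>s\}$ meets each level set in area $O(s^{m-n}R^{n-1})$. On $D$, the values of $f$ range over an interval of length at most $3gR$, and $\|\nabla f\|\ge g/2$. By the coarea formula, the event has volume $O(s^{m-n}R^n)$.

This proves the bound. In particular $Z_k<\infty$ and $v_{k+1}\ne0$ almost surely, so by induction and (5) the run never stops. $\square$

**Lemma 4.2.** *If all $Z_j$ are finite, then for every $k\ge1$ we have $G_k>0$ and*
$$\rho_k\lesssim\prod_{j=\max\{1,k+2-2m\}}^kZ_j^{8m-4}.$$
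*For $m=1$, we also have $\rho_k\lesssim Z_k^2$.*

*Proof.* By (5),
$$P_k\asymp\nu_k^2+\nu_{k+1}^2\le2Z_k^2\nu_{k+1}^2, \tag{17}$$
which proves the last claim. For general $m$, define
$$l=\max\{1,k+2-m\},\quad i=\max\{1,l-1\},\quad Q=\prod_{j=l}^kZ_j,\quad Q_k=\prod_{j=i}^kZ_j .$$
Let $\sum_{j=l}^{k+1}\beta_jv_j$ be a convex combination of norm $G_k$, with partial sums $S_{l-1}=0,S_l,\dots,S_{k+1}$.

For $l\le j\le k$ we have $S_j\in E_j$, so $\|S_{j+1}\|\ge\beta_{j+1}\nu_j/Z_j$. Consequently
$$\|S_j\|\le\|S_{j+1}\|+\beta_{j+1}\nu_{j+1}\le2Z_j\frac{\nu_{j+1}}{\nu_j}\|S_{j+1}\|.$$
These factors are at least one and their product telescopes. Hence every partial sum satisfies $\|S_j\|\lesssim QG_k\nu_{k+1}/\nu_l$.

Some index $j$ has $\beta_j\ge1/m$, and for it $\|S_j-S_{j-1}\|\ge\nu_l/(mQ)$. Therefore $\nu_l^2\lesssim Q^2\nu_{k+1}G_k$. If $l\ge2$, apply (17) at index $i=l-1$. If $l=1$, use $P_1\lesssim\nu_1^2$. In both cases we obtain
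$$P_i\lesssim Q_k^2\sqrt{P_k}\,G_k. \tag{18}$$

By (11) and (18), $t_k^3\le t_i^3\lesssim P_i^2\lesssim Q_k^4P_kG_k^2$. Lemma 3.2(c) then gives $P_{k+1}\lesssim Q_k^4P_k$ for every $k$. Using (18) once more,
$$\frac{P_k}{G_k^2}\lesssim Q_k^4\left(\frac{P_k}{P_i}\right)^2\lesssim Q_k^4\prod_{j=i}^{k-1}Q_j^8 .$$
Since $k-i\le m-1$, the lemma follows. $\square$

We can now prove the main result.

**Theorem 4.3.** *Let $f$, $\lambda$ and $u_0$ satisfy C.1 and C.2, and consider a randomized run of AA($m$) with any $\eta\in(0,1/2]$. Almost surely:*

a) *if $n>m$, then $f(y_k)-f_*\ge k^{-c}$ for all large $k$, where $c$ depends only on $m$;*

b) *if $m=1$ and $n\ge4$, or if $n\ge9m$, then*
$$A_k=\Theta(k^2),\qquad\frac1k\sum_{j=k}^{2k}\,[f(y_j)-f_*]=\Theta(k^{-3}),$$
*and $\max\{f(y_k),f(y_{k+1})\}-f_*=\Omega(k^{-3})$. The implied constants may depend on the run.*

*Proof.* a) By Lemma 4.1 and the Borel–Cantelli lemma, $\max_{j\le k}Z_j\le k^2$ for all large $k$. Lemma 4.2 and (15) then bound $\rho_k$ and $A_k$ by powers of $k$ that depend only on $m$. It remains to note that
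$$F_{k+1}\asymp\nu_{k+1}^2\ge G_k^2\ge P_k/\rho_k\gtrsim A_k^{-3/2}/\rho_k. \tag{19}$$

b) Apply the quantile coupling to the conditional laws in Lemma 4.1. On an enlarged probability space, this gives independent identically distributed variables $\hat Z_j\ge Z_j$ with $\Pr(\hat Z_j>s)\lesssim s^{m-n}$. Their moments of order less than $n-m$ are finite.

Substitute $\hat Z_j$ into the appropriate bound of Lemma 4.2. For $k\ge2m$, this bounds $\rho_k$ by a stationary sequence $\hat\rho_k$. Its mean is finite, because $2<n-1$ in the first case and $8m-4<n-m$ in the second. By the ergodic theorem, the averages of $\hat\rho_k$ converge almost surely to a finite limit. Hence $\sum_{j\le k}\rho_j=O(k)$ and $\rho_k=o(k)$, and Theorem 3.3 applies. $\square$

The argument also limits what infrequent restarts can achieve. A restart returns to step 0 with $u_0$ equal to an earlier iterate, and may be decided by any rule based on the past.

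**Corollary 4.4.** *Assume C.1, C.2 and $n\ge2$. Suppose that randomized AA(1) is restarted $N_k$ times during its first $k$ iterations. Then, almost surely, for all large $k$,*
$$f(y_k)-f_*\ge k^{-29(N_k+1)}[f(y_0)-f_*].$$
*In particular, under the restart rule AA-R2 of [11] the gap is at least $\exp(-O(\log^2k))$.*

*Proof.* Attach to each iterate its variable $Z$, computed as if its cycle continued. Lemma 4.1 still applies, so for large $k$ the first $k$ of these variables are at most $k^2$.

In the normalization of any one cycle, we then have $\rho_j\lesssim k^4$, and $\sqrt{A_j}\lesssim k^8$ by (15). By (19) and $F_1\gtrsim1$, all gaps in that cycle satisfy $F_j\gtrsim k^{-28}$, while its initial gap is at most one. For large $k$, each cycle thus reduces the gap by a factor of at most $k^{29}$. Finally, AA-R2 has $N_k\le\lceil\log_2k\rceil+1$. $\square$

## 5 An exact rate for a one-dimensional quadratic

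We now show that the same rate occurs without randomization. Let $m=1$ and $\eta=0$, and consider the normalized problem $f(x)=\tau x^2/2$ on $\mathbb R$, with $u_0=1$. Write
$$\alpha=1-\tau,\qquad p_k=\tilde x_k,\qquad\xi_k=\sqrt{2\tau}\,p_kt_k^{-3/4}.$$
Then $y_{k+1}=\alpha p_k$, $\gamma_{k+1}(x)=\tau p_k(x-p_k/2)$ and $\Gamma_k(x)=V_kx-\varepsilon_k$, with $0<V_k\le2t_k$.

We will see that $\xi_k$ approximately follows the map $\xi\mapsto\alpha\xi-1/\xi$, a generalized Boole transformation [16]. We choose $\tau$ so that the run approaches the repelling two-cycle of this map.

Three facts will be used. The first two follow from $V_{k+1}=t_{k+1}(1-x_{k+1})$, and the third from (10):

i) if $\omega_k=1$, then $0<\tau p_k\le2t_k$;

ii) if $\omega_k=0$, then $x_{k+1}<x_k$;

iii) $p_k(p_k-x_{k+1})>0$.

Call iteration $k$ *mixed* if $0<\omega_k<1$. In that case, (7) shows that $\gamma_{k+1}$, $\Gamma_k$ and $\Gamma_{k+1}$ agree at $x_{k+1}$. If also $\tau p_k\notin[0,2t_k]$, then for $j\in\{k,k+1\}$,
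$$x_{k+1}=\frac{\tau p_k^2/2-\varepsilon_j}{\tau p_k-V_j},\qquad t_{k+1}=\frac{2(F_{k+1}+\varepsilon_k-V_kx_{k+1})}{(1-x_{k+1})^2},\qquad\varepsilon_{k+1}-\varepsilon_k=(V_{k+1}-V_k)x_{k+1}. \tag{20}$$

Given $0<b<b'$ and $K>0$, call a compact interval $I$ of values of $\tau$ *good at time $k$* if:

- $(t_k,x_k,y_k)$ is continuous on $I$;
- $|\xi_k|$ maps $I$ onto $[b,b']$;
- for every $\tau\in I$, iteration $k$ is mixed and $P_k\le Kt_k^{3/2}$.

**Lemma 5.1.** *There exists $\tau_0\in(0,1)$ with the following properties. First, $t_3\to0$ as $\tau\uparrow\tau_0$. Second, for all $0<b<b'$ there is a $K$ such that every left neighborhood of $\tau_0$ contains an interval that is good at some time $k\ge4$.*

*Proof.* Suppose that $1=p_0>\dots>p_k>0$. By induction, the converse part of Lemma 2.1 gives
$$\Gamma_{k+1}=\gamma_{k+1},\qquad x_{k+1}=(1+\alpha^2)p_k-1,\qquad t_{k+1}=\tau p_k/(1-x_{k+1}).$$
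Indeed, this $x_{k+1}$ lies to the left of $p_k$, where the tangent at $p_k$ is above the earlier tangents. It follows also that $p_{k+1}<p_k$.

In particular, $p_1\in(\alpha^2,\alpha)$ and $p_2$ is continuous in $\tau$. As $\tau\to0$ we have $x_2\to1$, so $p_2>0$. As $\tau\to1$ we have $p_1\to0$, $x_2\to-1$ and $\theta_2\sim\sqrt{p_1/2}$, so $p_2<0$. Let $\tau_0$ be the smallest zero of $p_2$. As $\tau\uparrow\tau_0$,
$$x_3\to-1,\qquad t_3\sim\tau p_2/2\to0,\qquad p_3\sim-\sqrt{t_3},\qquad\xi_3\to-\infty .$$
Fix a short interval $J=[\tau_1,\tau_0)$ on which $\xi_3\le-b$ and $x_3<p_3$.

We claim that if $\tau\in J$ and $p_3,\dots,p_k<0$, then iterations $3,\dots,k$ are mixed. Fact i) excludes $\omega=1$. For $k=3$, the case $\omega_3=0$ would give $x_4<x_3<p_3$, contrary to iii).

For the induction step, let $p_{k-1}<0$ and let iteration $k-1$ be mixed. By (20), $p_{k-1}/2\le x_k\le t_k/(2\tau|p_{k-1}|)$. Hence
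$$p_k\ge\max\{\alpha,\tfrac12\}\,p_{k-1},\qquad\xi_k\le-\frac\alpha3\zeta_k+\frac1{\zeta_k},\qquad\text{where }\ \zeta_k:=\frac{\sqrt{2\tau}\,|p_{k-1}|}{t_k^{3/4}}\ge|\xi_{k-1}|. \tag{21}$$
If $p_k<0$ and $\omega_k=0$, then $p_{k-1}<p_k<x_{k+1}<x_k$. Since $\gamma_k-\Gamma_k$ is decreasing and vanishes at $x_k$,
$$\gamma_{k+1}(x_{k+1})>\gamma_k(x_{k+1})>\Gamma_k(x_{k+1})=\Gamma_{k+1}(x_{k+1}).$$
This contradicts (7) and proves the claim.

Next, no $\tau\in J$ has $\xi_k\le-b$ for all $k\ge3$. Otherwise $p_k$ would tend to zero geometrically by (21), and so would $t_k=O(|p_k|^{4/3})$. Since $V_{k+1}>0$, we would have $\omega_k\le V_k/(\tau|p_k|)=O(t_k^{1/4})$, and thus $\prod_{k\ge3}(1-\omega_k)>0$. By (12), $\varepsilon_k$ would stay away from zero, contrary to (8).

Let $k\ge4$ be the first index for which $\xi_k>-b$ somewhere on $J$. By the claim and (20), the state at time $k$ is continuous on $J$. By (21) and induction, $\xi_k\to-\infty$ as $\tau\uparrow\tau_0$. So $\xi_k$ maps some compact interval $I\subset J$ onto $[-b',-b]$.

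On $I$, iteration $k$ is mixed by the claim. Moreover, (21) bounds $\zeta_k$ in terms of $b'$ and $\tau_0$. Hence $P_k\asymp p_{k-1}^2+p_k^2$ is at most $Kt_k^{3/2}$, with $K$ independent of $J$. $\square$

**Theorem 5.2.** *There exists $\tau\in(0,1)$ such that the AA method, applied to $f(x)=x^2/2$ with $L=1$, $\lambda=\tau$, $u_0=1$, $A_0=0$ and $y_k=\tilde y_k$, satisfies*
$$A_k\sim\frac{(2-\tau)^2}{\tau}\,k^2,\qquad f(y_k)\sim\frac{\tau^2(1-\tau)^2}{4(2-\tau)^4}\,\frac1{k^3}.$$

*Proof.* We work with the normalized problem. On $(0,1)$, the function $S_\tau(\xi)=1/\xi-\alpha\xi$ is positive, has derivative at most $-(1+\alpha)$, and fixes $\xi_*=(2-\tau)^{-1/2}$. Choose $[b,b']\subset(0,1)$ centered at $(2-\tau_0)^{-1/2}$. Then $S_\tau(b)>b'$ and $S_\tau(b')<b$, with a uniform margin for $\tau$ near $\tau_0$.

Take $K$ from Lemma 5.1, enlarged so that $K\ge1+1/(\tau_0b^2)$. We work in a left neighborhood of $\tau_0$ in which $t_3$, and hence every later $t_k$, is as small as needed below.

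Let $I_k$ be good at time $k$, and write $t=t_k$. On $I_k$ we have $\varepsilon_k=t/2+O(t^{3/2})$. Therefore (20) and (1) give, uniformly in $k$ and $\tau$,
$$x_{k+1}=-\frac{t^{1/4}}{\sqrt{2\tau}\,\xi_k}+O(t^{1/2}),\qquad t_{k+1}=t+O(t^{5/4}),\qquad\xi_{k+1}=\alpha\xi_k-\frac1{\xi_k}+O(t^{1/4}). \tag{22}$$
Thus $\xi_{k+1}$ and $\xi_k$ have opposite signs, and $|\xi_{k+1}|=S_\tau(|\xi_k|)+O(t^{1/4})$. By continuity, $|\xi_{k+1}|$ maps some compact interval $I_{k+1}\subset I_k$ onto $[b,b']$. Also
$$P_{k+1}t_{k+1}^{-3/2}=\frac{\alpha^2\xi_k^2}4+\frac1{4\tau\xi_k^2}+O(t^{1/4})\le K .$$

We check that iteration $k+1$ is mixed on $I_{k+1}$. Since $|p_{k+1}|$ has order $t^{3/4}$, fact i) excludes $\omega_{k+1}=1$. If $\omega_{k+1}=0$, then $V_{k+2}=V_{k+1}$ and $2\varepsilon_{k+1}\le t_{k+2}\le t_{k+1}$, which imply $x_{k+2}=x_{k+1}+O(t^{1/2})$. But $x_{k+1}$ has the sign of $p_{k+1}$ and has order $t^{1/4}$, so this contradicts iii). Hence $I_{k+1}$ is good at time $k+1$.

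Take $\tau$ in the intersection of these nested intervals. Then (22) holds for all large $k$. The number $\ell=\limsup\big||\xi_k|-\xi_*\big|$ satisfies $(1+\alpha)\ell\le\ell$, so $|\xi_k|\to\xi_*$. Consequently,
$$x_k\sim-x_{k+1},\qquad x_{k+1}^2\sim\frac{2-\tau}{2\tau}\,t_k^{1/2}.$$

By (22), $V_{k+1}-V_k=O(t_k^{5/4})$. So (20) gives $\varepsilon_{k+1}-\varepsilon_k=O(t_k^{3/2})$, and (8) gives $t_{k+1}-t_k=O(t_k^{3/2})$. It follows that $V_{k+1}-V_k=t_k(x_k-x_{k+1})+O(t_k^{3/2})$. Using (20) again,
$$\varepsilon_{k+1}-\varepsilon_k\sim-2t_kx_{k+1}^2\sim-\frac{2-\tau}\tau(2\varepsilon_k)^{3/2}.$$
The increments of $(2\varepsilon_k)^{-1/2}$ therefore tend to $(2-\tau)/\tau$, and $t_k^{-1/2}\sim(2-\tau)k/\tau$.

Finally, $y_{k+1}^2/2=\alpha^2\xi_k^2t_k^{3/2}/(4\tau)$, and undoing the normalization multiplies $A_k$ by $\tau$. This gives both formulas. $\square$

## 6 A variant with exponentially growing parameters

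The *patient AA method* differs from AA(1) only in step 3. It solves the maximization problem when $k+1$ is a power of two, and takes the nonadaptive pair (3) otherwise. It is an instance of the A-HPE framework of [11], so (4) still holds. It does not use $\mu$ and never resets $u_0$ or $A_k$.

**Theorem 6.1.** *Under C.1 and C.2, there are $c>0$ and $\sigma>1$, depending only on $\tau$ and $L/\mu$, with the following property. For any choices $y_k\in Y_k$ and every $k\ge1$ before it stops, the patient AA method satisfies*
$$A_k\ge c\lambda\sigma^k,\qquad f(y_k)-f_*\le\frac{d_0^2}{2c\lambda\sigma^k}.$$

*Proof.* Normalize as before. Relations (5) remain valid, and (6) holds with "$\ge$", so $P_k\le t_k/2$.

We first recover the known contraction of nonadaptive iterations [1, 9] in the form we need. In such an iteration, with $\theta=\theta_k$ and $v=v_{k+1}$, we have $t_{k+1}=\theta^2$ and $\theta x_{k+1}=\theta x_k-v$. By (1) and strong convexity,
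$$\langle v,\theta x_k\rangle=\theta\langle v,\tilde x_k\rangle+(1-\theta)\langle v,\tilde x_k-y_k\rangle\ge f(\tilde x_k)-(1-\theta)F_k+\tfrac\mu6\|\tilde x_k-y_k\|^2 .$$
Since $F_{k+1}\le f(\tilde x_k)-(1-\tau/2)\|v\|^2$, it follows that
$$P_{k+1}=F_{k+1}+\tfrac12\|\theta x_k-v\|^2\le(1-\theta)P_k-\tfrac{1-\tau}2\|v\|^2-\tfrac\mu6\|\tilde x_k-y_k\|^2 .$$
By (5), $P_k\lesssim\|v\|^2+\|\tilde x_k-y_k\|^2$. Hence $P_{k+1}\le qP_k$ for a constant $q\in[1/2,1)$.

Now let $N\ge2$ be a power of two. The preceding $N/2-1$ iterations are nonadaptive, so $P_{N-1}\le q^{N/2-1}$. Iteration $N-1$ is greedy. Inequalities (9) and (10) and the proof of Lemma 2.2 apply to it, since they need (6) at the previous index only with "$\ge$". Thus $r_N\gtrsim1$, and (10) gives
$$t_N\lesssim\|v_N\|\lesssim\sqrt{P_{N-1}}\lesssim q^{N/4}.$$
For $N\le k<2N$ we conclude that $t_k\le t_N\lesssim q^{k/8}$. The theorem follows from (4), with $\sigma=q^{-1/8}$. $\square$

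### 6.1 Conclusions

Theorems 4.3 and 6.1 apply to the same functions, stepsizes and random perturbations. Under the dimension conditions of Theorem 4.3(b), maximizing $A_k$ at every iteration gives quadratic growth, while maximizing it about $\log_2k$ times gives exponential growth. We do not claim that the patient method attains the optimal dependence on $L/\mu$.

The lower bounds are asymptotic, and their constants depend on the condition number and, in Section 4, on $\eta$, $m$ and $n$. They do not cover constraints, the stepsize $1/L$ with the exact Lipschitz constant, or the different updates of [3, 4, 5, 6, 10].

For unperturbed runs we have proved the conditional Theorem 3.3 and the example of Theorem 5.2. No lower bound can hold for all such runs, since the run with $\tau=\tau_0$ in Section 5 reaches $x_*$ in three iterations. Whether the unperturbed AA method is sublinear from almost every starting point remains open.
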